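\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bx}{\bs{x}}
\newcommand{\be}{\bs{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
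\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\gU}{g_{\mathrm U}}
\newcommand{\gV}{g_{\mathrm V}}
\newcommand{\CL}{C_{\mathrm L}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Block coordinate descent on products of simplices]
{Block Coordinate Descent on Products of Simplices:
Stationary Limits and Rates for Every Analytic Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{block coordinate descent, probability simplex, line search,
\L{}ojasiewicz inequality, Markov inequality,
semi-nonnegative independent component analysis}
\subjclass[2020]{90C26, 65K05, 32B20, 94A12}

\begin{abstract}
We study the subgradient-based block coordinate descent method (BCD-SubG)
of Cai, Ding, Li and Huang, which minimizes a real-analytic function over a
product of probability simplices and a closed set. Their convergence theorem
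assumes descent and step-length inequalities for the simplex updates, and it
gives stationarity and rates only if the iterates stay away from the
boundary. We prove that, with the first local line search, all of its
conclusions hold without any of these assumptions. We also weaken the
hypotheses on the second block, prove finite identification of the
constraints with positive multipliers, and obtain an $o(1/\varepsilon)$
iteration bound that is uniform over a compact sublevel set. With the exact
line search, the descent inequality is needed only at steps that pass over
higher objective values. Examples show that this last condition cannot be
dropped, that analyticity cannot be replaced by finite smoothness and the
\L{}ojasiewicz inequality, and that the sublinear rates are attained. For both
models of semi-nonnegative independent component analysis, the method
converges to a stationary point from every initial point.
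\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the convergence of block coordinate descent for the problem
\begin{equation}\label{eq:problem}
\min\ f(\bU,\bV),\qquad (\bU,\bV)\in\cX:=\Delta_n^m\times\Omega .
\end{equation}
Here $m\ge1$, $n\ge2$, and $\Delta_n^m$ is the set of $n\times m$ matrices whose
columns lie in the probability simplex $\Delta_n$. The set $\Omega$ is a closed
subset of a Euclidean space, and $f$ is real analytic on an open neighborhood
of $\cX$.

Two instances come from \emph{semi-nonnegative independent component analysis}
(Semi-NNICA), where a nonnegative mixing matrix $\bA$ is estimated from symmetric
$n\times n$ matrices $\bC^{(1)},\dots,\bC^{(L)}$. In the form used in
\cite{CDLH}, the \emph{direct-fit} and \emph{indirect-fit} objectives are
\begin{align}
f_{\mathrm{dir}}(\bA,\bD)
&=\sum_{\ell=1}^L\Bigl(\|\bC^{(\ell)}-\bA\bD^{(\ell)}\bA^\T\|^2
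+\lambda\|\bD^{(\ell)}\|^2\Bigr),\label{eq:direct}\\
f_{\mathrm{indir}}(\bA)
&=\sum_{\ell=1}^L\bigl\|\operatorname{offdiag}
\bigl(\bA^\T(\bC^{(\ell)})^{-1}\bA\bigr)\bigr\|^2,\label{eq:indirect}
\end{align}
with $\bA\in\Delta_n^m$. In \eqref{eq:direct}, $\lambda>0$ and $\Omega$ is the
space of $L$-tuples $\bD$ of diagonal $m\times m$ matrices. In
\eqref{eq:indirect}, $n=m$, the $\bC^{(\ell)}$ are nonsingular,
$\operatorname{offdiag}$ sets the diagonal to zero, and $\Omega=\{0\}$.

Cai, Ding, Li and Huang \cite{CDLH} introduced the \emph{subgradient-based block
coordinate descent} method (BCD-SubG) for \eqref{eq:problem}. An iteration either
updates $\bV$ or moves mass between two entries of one column of $\bU$. The amount
of mass is a global minimizer (exact line search) or the first local minimizer of
$f$ along that line. Their main result \cite[Thm.~3.3]{CDLH} is conditional in two
ways. It assumes descent, zero-step and step-length conditions for the simplex
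updates, which must then be checked for each model. For stationarity and rates,
it also assumes \emph{eventual interiority}: all entries of $\bU_k$ exceed a fixed
positive number for large $k$.

Interiority excludes every limit that has a zero entry, and it fails in very
simple cases. Take \eqref{eq:indirect} with $n=m=2$, $L=1$ and
$\bC^{(1)}=\bs I$, so that $f_{\mathrm{indir}}=2\langle\bs a_1,\bs a_2\rangle^2$ in
terms of the columns of $\bA$. The only stationary point with positive entries
is the constant matrix, where the value is $1/2$. Hence no run that starts below
this value is eventually interior.

Three lines of earlier work are related to ours. First, the \L{}ojasiewicz
inequality gives convergence and rates for abstract descent sequences
\cite{AMA,AB,ABS,SU}, and improved bounds on gradient norms \cite{Josz,KW}. The
abstract theorems take a sufficient decrease inequality as a hypothesis, and
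their rates use a lower bound on every step. Second, steps that are cut short by
the boundary are familiar from Frank--Wolfe methods, where they are counted
through the size of the support \cite{GM,LJJ}; we use the same device. For
nonconvex objectives, linear rates are known when the \L{}ojasiewicz exponent is
$1/2$ and the steps are computed from a Lipschitz constant \cite{RZ,BRZprod}, and
active constraints are identified in finite time \cite{BRZactive}. Third, the
almost cyclic two-coordinate method \cite{Cri1,Cri2} keeps, by design, one
coordinate of each pair away from its bounds. Its accumulation points are
stationary, it identifies active constraints when it converges, and a
safeguarded version converges linearly for convex objectives with quadratic
growth \cite{LY}. None of these results gives convergence of the iterates for a
general analytic objective under the line searches of BCD-SubG.

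Our contributions are the following. The algorithm is not modified.
\begin{itemize}
\item For every analytic $f$, the first local line search satisfies a sufficient
decrease inequality, uniformly on compact sets (Proposition~\ref{prop:descent}).
The proof adapts the Bautin-ideal approach to Bernstein-type inequalities
\cite{RY,Yom}.
\item With this line search, the conclusions of \cite[Thm.~3.3]{CDLH} hold with
no hypothesis on the simplex block and with weaker hypotheses on the second block
(Theorem~\ref{thm:main}). We add finite identification and a uniform iteration
bound (Theorem~\ref{thm:complexity}). Proximal and projected gradient updates
of $\bV$ give stationary limits on every closed subanalytic $\Omega$
(Corollary~\ref{cor:prox}).
\item For both Semi-NNICA models, every run converges to a stationary point at a
rate with an explicit exponent. For almost all direct-fit data, convergence to an
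identifiable limit is linear (Corollaries~\ref{cor:direct}
and~\ref{cor:indirect}).
\item With the exact line search, the iterates can diverge on a polynomial, and
they can even have no stationary accumulation point. With the first local line
search, they can diverge on a $C^r$ semialgebraic function for every finite $r$.
\end{itemize}

Section~\ref{sec:prelim} fixes the stationarity measures and states the
\L{}ojasiewicz inequality. Section~\ref{sec:framework} recalls the algorithm and
states the results. Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusions} concludes. The proofs of the convergence results are
in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and constrained stationarity}

All norms and inner products are Euclidean or Frobenius, and $\be_i$ is a standard
basis vector. We write $\bx=(\bU,\bV)$, and $\cT$ denotes the Bouligand tangent
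cone. For $\bx\in\cX$, put
\begin{align*}
\gU(\bx)&=\max\{-\langle\nabla_{\bU}f(\bx),\bH\rangle:\
\bH\in\cT_{\bU}\Delta_n^m,\ \|\bH\|\le1\},\\
\gV(\bx)&=\max\{-\langle\nabla_{\bV}f(\bx),\bH\rangle:\
\bH\in\cT_{\bV}\Omega,\ \|\bH\|\le1\},
\end{align*}
and $g=(\gU^2+\gV^2)^{1/2}$. The numbers $\gU$ and $\gV$ are the norms of the
projections of the negative partial gradients onto the tangent cones. In
\cite{CDLH} they are written
$\dist(\bs 0,\partial_{\Delta_n^m}f_{\bV}(\bU))$ and $g^-_{f_{\bU}}(\bV)$. A point is
\emph{stationary} if $g(\bx)=0$. We have $g\le\|\nabla f\|$. Since
$\cT_{\bx}\cX\subseteq\cT_{\bU}\Delta_n^m\times\cT_{\bV}\Omega$, we also have
\begin{equation}\label{eq:slope}
-\langle\nabla f(\bx),\bs v\rangle\le g(\bx)\|\bs v\|
\qquad\text{for all }\bs v\in\cT_{\bx}\cX .
\end{equation}

\subsection{\L{}ojasiewicz inequality}

The following assumption is in force throughout.

\begin{assumption}\label{ass:omega}
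Every point of $\Omega$ has a relative neighborhood that is covered by finitely
many sets $\tau(\cK)$, where $\tau$ is a real-analytic map from an open subset of a
Euclidean space into $\Omega$, and $\cK$ is a compact subset of its domain.
\end{assumption}

The parametrization hypothesis of \cite{CDLH} gives such a cover with a single
map. Assumption~\ref{ass:omega} holds for every closed subanalytic set, because
such a set is the image of an analytic manifold under a proper analytic map
\cite[Thm.~0.1]{BM}. In particular it holds for all closed semialgebraic sets. An
example is $\{v\in\R^2:v_1v_2=0\}$, which fails the hypothesis of \cite{CDLH} at
the origin.

\begin{lemma}[Constrained \L{}ojasiewicz inequality]\label{lem:loj}
For every $\bx^*\in\cX$ there are $\theta\in(0,1/2]$ and $\CL>0$ such that
\begin{equation}\label{eq:loj}
|f(\bx)-f(\bx^*)|^{1-\theta}\le\CL\,g(\bx)
\qquad\text{for all }\bx\in\cX\text{ near }\bx^*.
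\end{equation}
\end{lemma}

We call any such $\theta$ an \emph{exponent at} $\bx^*$. Every smaller positive
number is then an exponent too. The lemma is a form of the subanalytic
inequality of \cite{BDL}. A short proof along the lines of \cite[Prop.~2.2]{SU}
is included in Appendix~\ref{app:main}.

\section{General BCD-SubG framework}\label{sec:framework}

\subsection{Elementary column transformations}

Fix $(\bU,\bV)\in\cX$, a column $p$, and rows $i\ne j$. Put $a=U_{i,p}$ and
$b=U_{j,p}$, and suppose that $b>0$. The \emph{elementary column transformation} of
\cite{CDLH} adds $\alpha b$ to the first of these entries and subtracts it from the
second. The associated \emph{elementary function} is
\begin{equation}\label{eq:h}
h(\alpha)=f\bigl(\bU+\alpha b(\be_i-\be_j)\be_p^\T,\bV\bigr),
\qquad\alpha\in[-a/b,1].
\end{equation}
Its stationarity measure $\dist(0,\partial h(0))$ equals $|h'(0)|$ if $a>0$ or
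$h'(0)<0$, and it equals $0$ otherwise. When this measure is positive, the step is
chosen by one of two rules.
\begin{itemize}
\item[(R1)] \emph{Exact line search:} take a global minimizer of $h$ on $[-a/b,1]$.
\item[(R2)] \emph{First local line search:} move from $0$ in the descent direction
and stop at the first local minimizer of $h$ on $[-a/b,1]$.
\end{itemize}
Rule (R2) is a version of Curry's rule \cite{Curry}.

\subsection{BCD-SubG algorithm}

\begin{algo}[BCD-SubG \cite{CDLH}]\label{alg}
Fix $0<\delta\le1/(n\sqrt{m(n-1)})$ and $\bx_0\in\cX$. For $k=1,2,\dots$, compute
$\bx_k=(\bU_k,\bV_k)$ as follows.
\begin{itemize}
\item \emph{$\bV$-step.} If $\gV(\bx_{k-1})\ge\gU(\bx_{k-1})$, keep $\bU$ and update
$\bV$ within $\Omega$.
\item \emph{$\bU$-step.} Otherwise, keep $\bV$ and choose any triple $(p,i,j)$ whose
elementary function $h_k$ at $\bx_{k-1}$ satisfies
\begin{equation}\label{eq:select}
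\dist(0,\partial h_k(0))\ge\delta\,\gU(\bx_{k-1}).
\end{equation}
Compute $\alpha_k$ by (R1) or (R2), and apply the transformation with
$\alpha=\alpha_k$.
\end{itemize}
\end{algo}

A triple satisfying \eqref{eq:select} always exists \cite[Prop.~3.2]{CDLH}. We
write
\[
\sigma_k=f(\bx_{k-1})-f(\bx_k),\qquad s_k=\|\bx_k-\bx_{k-1}\|.
\]
At a $\bU$-step we have $\gU(\bx_{k-1})>0$, so $\alpha_k\neq0$ and $\sigma_k>0$.

\subsection{Convergence analysis}

We say that a $\bU$-step \emph{climbs} if $h_k(\alpha)>h_k(0)$ for some $\alpha$
between $0$ and $\alpha_k$. A step taken by (R2) never climbs, since $h_k$ is
monotone up to its first local minimizer. A step taken by (R1) does not climb when
$h_k$ is convex.

\begin{proposition}[Automatic sufficient decrease]\label{prop:descent}
For every compact $\cK\subseteq\Omega$ there is $\eta_{\cK}>0$ such that every
$\bU$-step that starts in $\Delta_n^m\times\cK$ and does not climb satisfies
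\[
\sigma_k\ge\eta_{\cK}\,|h_k'(0)|\,|\alpha_k|.
\]
\end{proposition}

Only the climbing steps therefore need a hypothesis. For a constant $\eta>0$,
consider
\begin{equation}\label{U}\tag{\textbf{U}}
\sigma_k\ge\eta\,|h_k'(0)|\,|\alpha_k|
\quad\text{if iteration $k$ is a $\bU$-step that climbs.}
\end{equation}
This condition is vacuous under (R2). The algorithm leaves the $\bV$-steps
unspecified, and at these steps we require
\begin{align}
&\gV(\bx_{k-1})=0\ \Longrightarrow\ s_k=0,\label{V0}\tag{\textbf{V0}}\\
&\sigma_k\ge\eta\min\{\gV(\bx_{k-1}),s_k\}\,s_k,\label{V1}\tag{\textbf{V1}}\\
&\sigma_k\ge\eta\min\{\gV(\bx_{k-1}),\gV(\bx_k)\}^2.\label{V2}\tag{\textbf{V2}}
\end{align}

\begin{theorem}[Convergence of BCD-SubG]\label{thm:main}
Let $\{\bx_k\}$ be generated by Algorithm~\ref{alg}, and suppose that \eqref{U} and
\eqref{V0}--\eqref{V2} hold for all large $k$. Let $\bx^*=(\bU^*,\bV^*)$ be an
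accumulation point, and let $\theta$ be an exponent at $\bx^*$.
\begin{itemize}
\item[(i)] We have $\sum_ks_k<\infty$ and $\bx_k\to\bx^*$.
\item[(ii)] If $\theta=1/2$, then $\|\bx_k-\bx^*\|$ and $f(\bx_k)-f(\bx^*)$ are
$O(e^{-ck})$ for some $c>0$. If $\theta<1/2$, then
\[
\|\bx_k-\bx^*\|=O\bigl(k^{-\theta/(1-2\theta)}\bigr),\qquad
f(\bx_k)-f(\bx^*)=O\bigl(k^{-1/(1-2\theta)}\bigr).
\]
\item[(iii)] We have $\liminf_kg(\bx_k)=0$ and $\gU(\bx^*)=0$. If $\Omega$ is convex,
or if $\gV$ is lower semicontinuous at $\bx^*$, then $\bx^*$ is stationary.
\item[(iv)] Let $\bs G^*=\nabla_{\bU}f(\bx^*)$. For all large $k$, we have
$(\bU_k)_{i,p}=0$ whenever $G^*_{i,p}>\min_rG^*_{r,p}$. Moreover,
$\gU(\bx_k)=O(\|\bx_k-\bx^*\|)$.
\end{itemize}
Part \textup{(i)} also holds when \eqref{V1} and \eqref{V2} are replaced by the
single condition
\begin{equation}\label{eq:A1V}
\sigma_k\ge\eta\,\gV(\bx_{k-1})\,s_k\quad\text{at $\bV$-steps.}
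\end{equation}
\end{theorem}

Proposition~\ref{prop:descent} and Theorem~\ref{thm:main} are proved in
Appendix~\ref{app:main}. The boundary is handled by observing that
\eqref{eq:select} forces $b\ge\delta/\sqrt2$. A step that is too short must then
shrink the support of $\bU$. It follows that any $2mn$ consecutive iterations
include one whose decrease is at least of order $g^2$.

\begin{remark}[Comparison with \cite{CDLH}]
For convergence, \cite[Thm.~3.3]{CDLH} assumes \eqref{V0}, \eqref{eq:A1V}, a
zero-step condition for $\bU$, and the inequality in \eqref{U} at all late
$\bU$-steps. For stationarity and rates, it further assumes eventual interiority,
lower semicontinuity of $\gV$, a bound $|\alpha_k|\ge\kappa|h_k'(0)|$ at
$\bU$-steps, and a bound $s_k\ge\kappa\gV(\bx_{k-1})$ at $\bV$-steps. The last bound
and \eqref{eq:A1V} imply \eqref{V1} and \eqref{V2}, after decreasing $\eta$. Thus
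Theorem~\ref{thm:main} contains that theorem for both line searches.
\end{remark}

The constants in part (ii) depend on the run. The next bound does not.

\begin{theorem}[Uniform iteration bound]\label{thm:complexity}
Suppose that $\cS=\{\bx\in\cX:f(\bx)\le f_0\}$ is compact. Then some $\theta$ is an
exponent at every point of $\cS$. Fix such a $\theta$, and fix $\delta$ and $\eta$.
There is $C>0$ such that, for every $\varepsilon\in(0,1/2]$, every run that starts in
$\cS$ and satisfies \eqref{U} and \eqref{V2} at all iterations has
$g(\bx_k)\le\varepsilon$ for some
\[
k\le\begin{cases}
C\log(1/\varepsilon),&\theta=1/2,\\
C\varepsilon^{-(1-2\theta)/(1-\theta)},&\theta<1/2.
\end{cases}
\]
\end{theorem}

On a nonconvex set, the stationarity measure can tend to zero along a sequence
whose limit is not stationary \cite{LKB}. This is the reason for the
semicontinuity hypothesis in part (iii). Projected gradient descent is known to
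avoid this behavior \cite{OW}, and conditions \eqref{V1}--\eqref{V2} are weak enough
to admit it as a $\bV$-step.

\begin{corollary}[Proximal and projected gradient updates]\label{cor:prox}
Run Algorithm~\ref{alg} with \textup{(R2)}, and fix $t>0$. At a $\bV$-step, keep
$\bV$ if $\gV(\bx_{k-1})=0$. Otherwise, let $\bV_k$ minimize over $\bV\in\Omega$ one of
the following functions, the same choice being made throughout:
\begin{itemize}
\item[(a)] $f(\bU_{k-1},\bV)+\|\bV-\bV_{k-1}\|^2/(2t)$, where $f$ is bounded below
on $\cX$;
\item[(b)] $\langle\nabla_{\bV}f(\bx_{k-1}),\bV-\bV_{k-1}\rangle
+\|\bV-\bV_{k-1}\|^2/(2t)$, where $t<1/M$ and each $f(\bU,\cdot)$ is defined and has
an $M$-Lipschitz gradient on the convex hull of $\Omega$.
\end{itemize}
If the iterates have an accumulation point $\bx^*$, then $\bx^*$ is stationary and
all conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

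These two results are proved in Appendix~\ref{app:further}.

\subsection{Convergence analysis for Semi-NNICA}

We use the same updates as \cite{CDLH}. For the direct-fit model, these are (R2)
and exact minimization over $\bD$. For the indirect-fit model, the rule is (R1).
Call $(\bA,\bD)$ \emph{identifiable} if $\bA$ has rank $m$ and the vectors
$\bs d_p=(D^{(\ell)}_{p,p})_{\ell=1}^L$, $1\le p\le m$, are nonzero and pairwise
nonproportional.

\begin{corollary}[Direct-fit model]\label{cor:direct}
For all data, all $\lambda>0$ and every initial point, BCD-SubG for
\eqref{eq:direct} converges to a stationary point. Theorems~\ref{thm:main}
and~\ref{thm:complexity} apply with $\theta^{-1}=6\cdot15^{m(n-1+L)-1}$. Moreover,
for fixed $\lambda$ and Lebesgue-almost every tuple of symmetric matrices
$\bC^{(\ell)}$, every run with an identifiable limit converges linearly.
\end{corollary}

\begin{corollary}[Indirect-fit model]\label{cor:indirect}
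For all nonsingular data and every initial point, BCD-SubG for \eqref{eq:indirect}
converges to a stationary point. Theorems~\ref{thm:main} and~\ref{thm:complexity}
apply with $\theta^{-1}=4\cdot9^{n(n-1)-1}$.
\end{corollary}

For these two models, convergence to some limit was proved in
\cite[Cors.~3.4 and~3.5]{CDLH}, while stationarity and rates required
interiority. The proofs are given in Appendix~\ref{app:ica}.

\section{Sharpness of the convergence theorem}\label{sec:examples}

In this section $\Omega=\{0\}$ and $m=2$, so \eqref{V0}--\eqref{V2} hold trivially.
When $n=2$, each column is described by one scalar, and a $\bU$-step is a line
search in one of these two scalars. By \eqref{eq:select}, a scalar whose partial
derivative vanishes cannot be selected. The first two examples are in the spirit
of Powell's cycles for cyclic coordinate descent \cite{Powell}, but they respect the
selection rule \eqref{eq:select}.

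\subsection{Example 1: divergence in the interior}

Let $n=2$, $y=\frac54(U_{1,1}-U_{2,1})$ and $z=\frac54(U_{1,2}-U_{2,2})$. On the
square $|y|,|z|\le5/4$, define
\[
f(y,z)=(3+yz)\varphi(y)+(3-yz)\varphi(z).
\]

\begin{proposition}\label{prop:cycle}
Consider either of the following cases:
\begin{itemize}
\item[(a)] $\varphi(y)=(y^2-1)^2$, with rule \textup{(R1)};
\item[(b)] $\varphi(y)=\max\{y^2-1,0\}^{r+1}$ for an integer $r\ge1$, with rule
\textup{(R2)}.
\end{itemize}
Every run that starts in the region $|y|,|z|>1$ has the four accumulation points
$(\pm1,\pm1)$.
\end{proposition}

\begin{proof}
Fix $z\in(1,5/4]$ and put $F(y)=f(y,z)$. Then
\[
F'(y)=(3+yz)\varphi'(y)+z\bigl(\varphi(y)-\varphi(z)\bigr).
\]
On $[1,5/4]$ this is strictly increasing, with $F'(1)<0<F'(z)$. So it has exactly
one zero $y^+$ there, and $1<y^+<z$. For $y\le1$ we have
$F(y)\ge(3-yz)\varphi(z)\ge F(1)$. Hence $y^+$ is the unique global minimizer of
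$F$. For $y<-1$ we have $3+yz>1$ and $-\varphi'(y)\ge4\varphi(y)$, so $F'(y)<0$. In
case (b), we also have $F'=-z\varphi(z)<0$ on $[-1,1]$. In both cases, therefore, a
step in $y$ leads to $y^+$.

Now use the symmetry $f(y,z)=f(z,-y)$. In the region $|y|,|z|>1$, a step in $y$
ends with $1<|y|<|z|$ and $yz>0$, and a step in $z$ ends with $1<|z|<|y|$ and
$yz<0$. The region contains no stationary point, since the signs of $F'$ found
above would force $|y|<|z|<|y|$. Each step annihilates the corresponding partial
derivative. So the steps alternate forever, and the iterates visit the four
quadrants in turn. The moduli decrease to a common limit $\ell\ge1$. Passing to the
limit in $F'(y^+)=0$ gives $(3+\ell^2)\varphi'(\ell)=0$, so $\ell=1$.
\end{proof}

Both runs are eventually interior. Case (a) shows that \eqref{U} cannot be removed
from Theorem~\ref{thm:main}(i). In case (b), $f$ is semialgebraic and of class
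$C^r$. Its restriction to the affine hull of each face therefore satisfies the
\L{}ojasiewicz gradient inequality \cite{Kur}, and so \eqref{eq:loj} holds at every
point by Lemma~\ref{lem:faces}. Thus analyticity cannot be replaced by finite
smoothness together with \eqref{eq:loj}.

\subsection{Example 2: no stationary accumulation point}

Let $n=4$, write $\bU=(\bs u,\bs v)$, and read indices modulo $4$. Define the quartic
\[
f(\bs u,\bs v)=P(\bs u)+v_1,\qquad
P(\bs u)=\sum_{i=1}^4u_i^2\bigl(u_{i+1}+3u_{i+2}+u_{i+3}(2u_{i+1}+5u_{i+2})\bigr).
\]

\begin{proposition}\label{prop:jam}
For every permitted $\delta$, there is a run with rule \textup{(R1)} such that
$g\ge1/\sqrt2$ at all iterates and at all accumulation points.
\end{proposition}

\begin{proof}
We have $g\ge1/\sqrt2$ whenever $\bs v=\be_1$. It suffices to construct an infinite
run that starts with $\bs v=\be_1$ and changes only $\bs u$. Let $\epsilon>0$ be small,
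and suppose that
\begin{equation}\label{eq:state}
\bs u=(1-r-t-w,\ r,\ t,\ w),\qquad0<r,t\le\epsilon,\qquad 2/5\le w/t\le3/5 .
\end{equation}
Choose $(p,i,j)=(1,2,1)$. Since $\nabla P(\be_1)=(0,1,3,0)$, we have $|h'(0)|\to1$ and
$\|\nabla f\|\to\sqrt{11}$ as $\epsilon\to0$. As $r>0$ and $\delta\le1/(4\sqrt6)$, this
triple satisfies \eqref{eq:select}.

Rule (R1) minimizes $\psi(s)=P(s,1-s-t-w,t,w)$ over $0\le s\le1-t-w$. With absolute
implied constants,
\begin{gather*}
\psi(0)=t+3w+O(t^2)\le\tfrac{14}5t+O(t^2),\qquad
\psi(s)\ge s^2(1-s-t-w)+3s^2t,\\
\psi'(s)=2s-w+O(s^2+t^2).
\end{gather*}
Let $s$ be a global minimizer. The first line gives $s^2\le14/15+O(t)$, and then
$s^2=O(t)$. The second gives $\psi'(0)<0$. Hence $s$ is interior, and $\psi'(s)=0$
yields $s=w/2+O(t^2)$. After a cyclic shift of the indices, the new point has the
form \eqref{eq:state} with $(t,w,s)$ in place of $(r,t,w)$. Since $P$ is invariant
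under this shift, the step can be repeated indefinitely.
\end{proof}

Thus \eqref{U} cannot be removed from Theorem~\ref{thm:main}(iii) or from
Theorem~\ref{thm:complexity} either.

\subsection{Example 3: the rates are attained at the boundary}

Let $n=2$, $y=U_{1,1}$, $z=U_{1,2}$, and $f=(y-z)^2+y^d+z^d$ with an integer $d\ge3$.
This function is strictly convex on $[0,1]^2$, and its only stationary point
$\bx^*$ is the vertex $y=z=0$. By \eqref{eq:slope},
\[
2f(\bx)\le\langle\nabla f(\bx),\bx-\bx^*\rangle\le g(\bx)\|\bx-\bx^*\|
\le2g(\bx)f(\bx)^{1/d},
\]
so $\theta=1/d$ is an exponent at $\bx^*$. From any start with $y,z>0$, the steps
alternate under either rule. The value $t_k>0$ assigned at step $k\ge2$ satisfies
$t_k+\frac d2t_k^{d-1}=t_{k-1}$. Hence $t_k\downarrow0$ and
$t_k^{2-d}-t_{k-1}^{2-d}\to d(d-2)/2$, so $t_k$ has exact order $k^{-1/(d-2)}$. Since
$\|\bx_k-\bx^*\|\ge t_k$ and $f(\bx_k)\ge t_k^d$, both bounds in
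Theorem~\ref{thm:main}(ii) are attained.

\section{Conclusions}\label{sec:conclusions}

With the first local line search, the simplex updates of BCD-SubG need no
assumption beyond analyticity of the objective. Limits on the boundary have the
same stationarity and rate guarantees as interior limits. With the exact line
search, one descent condition remains, and it cannot be dropped. Our results
concern the adaptive block rule of Algorithm~\ref{alg}. They do not cover the fixed
block schedule used in the experiments of \cite{CDLH}, for which we leave the
convergence of the iterates open.

\appendix

\section{Auxiliary results and proof of the convergence theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:loj}]
The analytic map $\bs w\mapsto(w_i^2/\|\bs w\|^2)_i$ sends $\R^n\setminus\{0\}$ into
$\Delta_n$, and it sends the unit sphere onto $\Delta_n$. Taking products, we see
that $\cX$ also has the covering property of Assumption~\ref{ass:omega}. It
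suffices to prove \eqref{eq:loj} on one set $\tau(\cK)$ of a finite cover near
$\bx^*$.

The range of $D\tau(z)$ is a subspace of $\cT_{\tau(z)}\cX$. So \eqref{eq:slope} gives
$\|\nabla(f\circ\tau)(z)\|\le\|D\tau(z)\|\,g(\tau(z))$, and $\|D\tau\|$ is bounded on
$\cK$. Cover the compact set $\cK\cap\tau^{-1}(\bx^*)$ by finitely many open sets on
which $|f\circ\tau-f(\bx^*)|\le1$ and the classical gradient inequality
$|f\circ\tau-f(\bx^*)|^{1-\theta}\le C\|\nabla(f\circ\tau)\|$ holds. Take the smallest
$\theta$ and the largest $C$. The rest of $\cK$ is compact, so its image stays away
from $\bx^*$. This proves \eqref{eq:loj}.
\end{proof}

The next lemma is a Markov inequality for analytic families. The idea of using
the ideal of Taylor coefficients goes back to Bautin, and inequalities of this
type are developed in \cite{RY,Yom}. We prove the version that we need.

\begin{lemma}[Uniform Markov inequality]\label{lem:markov}
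Let $\cZ\subseteq\R^q$ be compact, and let $F(z,t)$ be real analytic near
$\cZ\times[0,1]$. There is $C>0$ such that
\[
|\partial_tF(z,0)|\le C\max_{0\le t\le1}|F(z,t)|\qquad\text{for all }z\in\cZ .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $z$ near a given $z_0\in\cZ$. Let $\mathcal O$
be the Noetherian local ring of real-analytic germs at $(z_0,0)$, with maximal ideal
$\mathfrak m$. Put $a_j(z)=\partial_t^jF(z,0)/j!$. The ideal $I\subseteq\mathcal O$
generated by all the $a_j$ is generated by $a_0,\dots,a_N$ for some $N\ge1$. Write
\[
F(z,t)=\sum_{j=0}^Na_j(z)t^j+t^{N+1}G(z,t),\qquad G\in\mathcal O .
\]
For every $l\ge1$, the germ $G-\sum_{j<l}a_{N+1+j}t^j$ is divisible by $t^l$. Thus
$G\in\bigcap_l(I+\mathfrak m^l)$, and this intersection equals $I$ by Krull's
intersection theorem. Hence $G=\sum_{j\le N}a_jb_j$ with $b_j\in\mathcal O$. With
$A(z)=\sum_{j\le N}|a_j(z)|$, we obtain $|G(z,t)|\le BA(z)$ near $(z_0,0)$, for some
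constant $B$.

By equivalence of norms, there is $\gamma>0$ such that
$\max_{0\le u\le1}|\sum_{j\le N}c_ju^j|\ge\gamma\sum_{j\le N}|c_j|$ for all real
$c_j$. Fix $r\in(0,1]$ so small that $Br\le\gamma/2$ and that the bound on $G$ holds
for $\|z-z_0\|\le r$ and $0\le t\le r$. For these $z$, taking $c_j=a_j(z)r^j$ gives
\[
\max_{0\le t\le r}|F(z,t)|\ge(\gamma r^N-Br^{N+1})A(z)
\ge\tfrac12\gamma r^N|a_1(z)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
For $z=(\bU,\bU',\bV)$ in $\cZ=\Delta_n^m\times\Delta_n^m\times\cK$, put
\[
F(z,t)=f\bigl(\bU+t(\bU'-\bU),\bV\bigr)-f(\bU,\bV).
\]
This function is analytic near $\cZ\times[0,1]$, because $\Delta_n^m$ is convex. For
$z=(\bU_{k-1},\bU_k,\bV_{k-1})$, we have $F(z,t)=h_k(t\alpha_k)-h_k(0)$. Under either
rule, $F(z,t)\ge-\sigma_k$ on $[0,1]$. If the step does not climb, then also
$F(z,t)\le0$. Lemma~\ref{lem:markov} now gives $|h_k'(0)\alpha_k|\le C\sigma_k$.
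\end{proof}

\begin{remark}[Polynomial constants]
If $h_k$ has degree at most $d$ and (R2) is used, one may take
$\eta_{\cK}=1/\lfloor(d+1)^2/4\rfloor$. Indeed, $q(t)=-\alpha_kh_k'(t\alpha_k)$ is
nonnegative on $[0,1]$, has degree at most $d-1$, and has integral $\sigma_k$. It is
integrated exactly by the $\nu$-point Radau rule if $d=2\nu-1$, and by the
$\nu$-point Lobatto rule if $d=2\nu-2$. These rules have positive weights, and their
weights at $0$ are $1/\nu^2$ and $1/(\nu(\nu-1))$, respectively \cite{DR}. For $d=4$
and $d=2$, this classical argument recovers the constants $1/6$ and $1/2$ of
\cite[Lems.~4.2 and~5.1]{CDLH}.
\end{remark}

Call a $\bU$-step a \emph{drop step} if $\alpha_k=-a/b$. Since $\alpha_k\ne0$, we
then have $a>0$. A drop step sets the entry $(i,p)$ to zero and keeps the entry
$(j,p)$ positive, so it reduces the number of positive entries by one.

\begin{lemma}[The $\bU$-step]\label{lem:step}
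Let $\cK\subseteq\Omega$ be compact. There is $c_0>0$, depending only on
$f,\cK,\delta,\eta$, such that every $\bU$-step that starts in $\Delta_n^m\times\cK$
and satisfies \eqref{U} has the following properties:
\begin{itemize}
\item[(i)] $b\ge\delta/\sqrt2$;
\item[(ii)] $\sigma_k\ge c_0\,g(\bx_{k-1})\,s_k$;
\item[(iii)] $s_k\ge c_0\,g(\bx_{k-1})$, unless the step is a drop step.
\end{itemize}
\end{lemma}

\begin{proof}
All stationarity measures below are evaluated at $\bx_{k-1}$. Put
$\bH=(\be_i-\be_j)\be_p^\T/\sqrt2$ and
$\gamma=|\langle\nabla_{\bU}f(\bx_{k-1}),\bH\rangle|$. Then $\|\bH\|=1$,
$|h_k'(0)|=\sqrt2\,b\gamma$ and $s_k=\sqrt2\,b|\alpha_k|$. The left side of
\eqref{eq:select} is positive. It therefore equals $|h_k'(0)|$, and the descent
direction among $\pm\bH$ is feasible. Hence $\gamma\le\gU$, and
\[
\delta\gU\le\sqrt2\,b\gamma\le\sqrt2\,b\,\gU .
\]
This proves (i). Since $b\le1$ and $\gU\ge g/\sqrt2$, it also gives
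$\gamma\ge\delta g/2$.

By Proposition~\ref{prop:descent} and \eqref{U}, we have
$\sigma_k\ge\min\{\eta,\eta_{\cK}\}\gamma s_k$. This proves (ii).

For (iii), let $M>0$ bound the norms of the gradient and the Hessian of $f$ on
$\Delta_n^m\times\cK$. If $\alpha_k$ is an interior point of $[-a/b,1]$, then
$h_k'(\alpha_k)=0$. So $\gamma\le Ms_k$, and $s_k\ge\delta g/(2M)$. If $\alpha_k=1$,
then (i) gives $s_k=\sqrt2\,b\ge\delta\ge\delta g/M$.
\end{proof}

Put $W=2mn$ and $c_1=\min\{c_0^2,\eta/2\}$. Call iteration $k$ \emph{productive} if
\begin{equation}\label{eq:productive}
\sigma_k\ge c_1\min\{g(\bx_{k-1}),g(\bx_k)\}^2 .
\end{equation}

\begin{lemma}[Counting productive iterations]\label{lem:count}
Consider $T$ consecutive iterations, each of which starts in $\Delta_n^m\times\cK$,
and suppose that \eqref{U} and \eqref{V2} hold for them. At least $(T-W+1)/4$ of them
are productive. In particular, one of them is productive if $T=W$.
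\end{lemma}

\begin{proof}
Divide these iterations into four classes: $N_1$ drop steps, $N_2$ other
$\bU$-steps, $N_3$ $\bV$-steps followed by a $\bU$-step, and $N_4$ $\bV$-steps followed
by a $\bV$-step. The following step may lie outside the window.

The second class is productive by Lemma~\ref{lem:step}. In the fourth class, the
block rule gives $\gV\ge g/\sqrt2$ at both $\bx_{k-1}$ and $\bx_k$. This class is
therefore productive by \eqref{V2}.

The number of positive entries of $\bU$ always lies between $m$ and $mn$. It falls by
one at a drop step, and it rises by at most one at any other $\bU$-step. Hence
$N_1\le N_2+m(n-1)$. Also $N_3\le N_1+N_2+1$. Consequently,
\[
T\le2N_1+2N_2+N_4+1\le4N_2+N_4+2m(n-1)+1\le4(N_2+N_4)+W-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We adapt the usual trapping argument \cite{AMA,AB} to windows of $W$ iterations.
Discard finitely many iterations, so that the hypotheses hold for all $k$. Then
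$\omega_k=f(\bx_k)-f(\bx^*)$ is nonincreasing. It tends to $0$ because $\bx^*$ is an
accumulation point, so we may assume that $0\le\omega_k\le1$. Let $\cB$ be a closed
ball of radius $r$ about $\bx^*$ in which \eqref{eq:loj} holds. We use the preceding
lemmas with $\cK=\{\bV\in\Omega:\|\bV-\bV^*\|\le r\}$.

\smallskip\noindent\emph{Proof of \textup{(i)}.}
Suppose first that some $\omega_k$ is zero. All later iterations have zero decrease,
so they are $\bV$-steps. They have zero length by \eqref{V0} together with
\eqref{V1} or \eqref{eq:A1V}. Then (i) and (ii) are immediate. For these two parts we
may therefore assume that all $\omega_k$ are positive.

At a $\bV$-step we have $\gV(\bx_{k-1})\ge g(\bx_{k-1})/\sqrt2$. Thus \eqref{V1} and
Lemma~\ref{lem:step}(ii) give $c_2>0$ such that
$\sigma_k\ge c_2\min\{g(\bx_{k-1}),s_k\}s_k$ whenever $\bx_{k-1}\in\cB$. If
$s_k\ge\omega_{k-1}^{1-\theta}/\CL$, then this minimum is at least
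$\omega_{k-1}^{1-\theta}/\CL$ by \eqref{eq:loj}. By concavity,
$\omega_{k-1}^\theta-\omega_k^\theta\ge\theta\omega_{k-1}^{\theta-1}\sigma_k$. Whether or
not $s_k$ is that large, we conclude that
\begin{equation}\label{eq:length}
s_k\le\frac{\omega_{k-1}^{1-\theta}}{\CL}
+\frac{\CL}{c_2\theta}\bigl(\omega_{k-1}^\theta-\omega_k^\theta\bigr)
\qquad\text{if }\bx_{k-1}\in\cB .
\end{equation}

It remains to sum the first term. If $\bx_k,\dots,\bx_{k+W}\in\cB$, then
Lemma~\ref{lem:count}, inequality \eqref{eq:loj} and monotonicity give
\begin{equation}\label{eq:window}
\omega_k-\omega_{k+W}\ge c_3\,\omega_{k+W}^{2-2\theta},\qquad c_3=c_1/\CL^2 .
\end{equation}
This implies
\begin{equation}\label{eq:window2}
\omega_k^\theta-\omega_{k+W}^\theta\ge c_4\,\omega_{k+W}^{1-\theta},
\qquad c_4=\min\{\theta c_3/2,\ 2^\theta-1\}.
\end{equation}
Indeed, if $\omega_k\le2\omega_{k+W}$, the left side is at least
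$\theta(2\omega_{k+W})^{\theta-1}(\omega_k-\omega_{k+W})$, and we apply
\eqref{eq:window}. Otherwise it is at least $(2^\theta-1)\omega_{k+W}^\theta$, and we
use $\theta\le1-\theta$.

Now suppose that $\bx_{k_0},\dots,\bx_l\in\cB$. Summing \eqref{eq:window2} over
$k_0\le k\le l-W$, and bounding the first $W$ terms separately, gives
$\sum_{k=k_0}^l\omega_k^{1-\theta}\le W(1+1/c_4)\omega_{k_0}^\theta$. With
\eqref{eq:length}, we obtain
\begin{equation}\label{eq:trap}
\sum_{k=k_0+1}^{l+1}s_k\le C\omega_{k_0}^\theta,
\end{equation}
where $C$ does not depend on $k_0$ or $l$. Choose $k_0$ with
$\|\bx_{k_0}-\bx^*\|+C\omega_{k_0}^\theta<r$. By \eqref{eq:trap} and induction on $l$,
all later iterates lie in $\cB$. Hence $\sum_ks_k<\infty$, and the limit must be
$\bx^*$.

If \eqref{eq:A1V} replaces \eqref{V1} and \eqref{V2}, then
$\sigma_k\ge c_2g(\bx_{k-1})s_k$ whenever $\bx_{k-1}\in\cB$. So \eqref{eq:length} holds
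without its first term, and \eqref{eq:trap} follows directly. This proves the last
assertion of the theorem.

\smallskip\noindent\emph{Proof of \textup{(ii)}.}
Put $y_j=\omega_{k_0+jW}$. If $\theta=1/2$, then \eqref{eq:window} gives
$y_{j+1}\le y_j/(1+c_3)$. If $\theta<1/2$, put $\nu=1-2\theta$. When $y_j\le2y_{j+1}$,
convexity of $y\mapsto y^{-\nu}$ and \eqref{eq:window} give
\[
y_{j+1}^{-\nu}-y_j^{-\nu}\ge\nu y_j^{-1-\nu}(y_j-y_{j+1})
\ge\nu c_3(y_{j+1}/y_j)^{1+\nu}\ge\nu c_3/4 .
\]
When $y_j>2y_{j+1}$, the same difference is at least $2^\nu-1$. Thus
$y_j=O(j^{-1/\nu})$. The bounds on $\omega_k$ follow by monotonicity. The bounds on the
iterates follow because \eqref{eq:trap} gives $\|\bx_k-\bx^*\|\le C\omega_k^\theta$ for
all $k\ge k_0$.

\smallskip\noindent\emph{Proof of \textup{(iii)}.}
There are infinitely many productive iterations, and $\sigma_k\to0$. So
\eqref{eq:productive} gives $\liminf_kg(\bx_k)=0$. For every $\bU\in\Delta_n^m$,
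\[
-\langle\nabla_{\bU}f(\bx_k),\bU-\bU_k\rangle\le\gU(\bx_k)\|\bU-\bU_k\|.
\]
Along a subsequence with $g(\bx_k)\to0$, this yields
$\langle\bs G^*,\bU-\bU^*\rangle\ge0$. Hence $\gU(\bx^*)=0$. If $\Omega$ is convex, the
same argument gives $\gV(\bx^*)=0$. If $\gV$ is lower semicontinuous at $\bx^*$, then
$\gV(\bx^*)\le\liminf_k\gV(\bx_k)=0$.

\smallskip\noindent\emph{Proof of \textup{(iv)}.}
Let $\mathcal I=\{(i,p):G^*_{i,p}>\min_rG^*_{r,p}\}$. By (iii), the support of $\bU^*$
is disjoint from $\mathcal I$. So there are $\gamma>0$ and a ball about $\bx^*$ on
which
\begin{equation}\label{eq:gap}
\frac{\partial f}{\partial U_{i,p}}-\frac{\partial f}{\partial U_{j,p}}\ge\gamma
\qquad\text{whenever }(i,p)\in\mathcal I\text{ and }U^*_{j,p}>0 .
\end{equation}
For large $k$, the iterates lie in this ball and $s_k<\delta$. By
Lemma~\ref{lem:step}(i), every late $\bU$-step uses a triple $(p,i,j)$ with
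$U^*_{j,p}>0$. If it changes an entry in $\mathcal I$, that entry must be $(i,p)$. Then
$h_k'(\alpha_k)>0$ by \eqref{eq:gap}, so $\alpha_k$ is an endpoint. The endpoint $1$
would give $s_k\ge\delta$, so the step is a drop step. Thus, from some iteration on,
an entry in $\mathcal I$ that is zero stays zero.

If some entry of $\bU_k$ in $\mathcal I$ is positive, then \eqref{eq:gap} gives
$\gU(\bx_k)\ge\gamma/\sqrt2$. Since $\liminf_kg(\bx_k)=0$, all these entries vanish at
some late iterate, and hence at all subsequent ones. Such a $\bU_k$ minimizes
$\langle\bs G^*,\cdot\rangle$ over $\Delta_n^m$, so $\langle\bs G^*,\bH\rangle\ge0$ for
all $\bH\in\cT_{\bU_k}\Delta_n^m$. Therefore
$\gU(\bx_k)\le\|\nabla_{\bU}f(\bx_k)-\bs G^*\|=O(\|\bx_k-\bx^*\|)$.
\end{proof}

\section{Proofs of the iteration bound and the proximal corollary}
\label{app:further}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
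Cover $\cS$ by finitely many open balls from Lemma~\ref{lem:loj}, on each of which $f$
differs from its value at the center by at most $1$. The smallest of their exponents
is an exponent at every $\bx\in\cS$. Indeed, take a ball containing $\bx$. If $f(\bx)$
equals the value at the center, the inequality is the same. Otherwise, $g$ is bounded
away from zero near $\bx$.

Now fix a common exponent $\theta$, and choose such a cover for this $\theta$. Let
$\Lambda$ be the finite set of values of $f$ at the centers. As in the uniform
inequality of \cite{Josz}, the function $\rho(\bx)=\dist(f(\bx),\Lambda)$ satisfies
\begin{equation}\label{eq:global}
\rho(\bx)\le1,\qquad\rho(\bx)^{1-\theta}\le C_1g(\bx)\qquad\text{on }\cS .
\end{equation}
Every run under consideration is monotone and stays in $\cS$. We apply
Lemma~\ref{lem:count} with $\cK$ the projection of $\cS$ to $\Omega$.

Suppose that $g(\bx_k)>\varepsilon$ for $0\le k\le T$, and put
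$\rho_j=2^j\varepsilon^{1/(1-\theta)}$. For a productive iteration $k\le T$, let
$\bs y_k\in\{\bx_{k-1},\bx_k\}$ attain the minimum in \eqref{eq:productive}. Its
\emph{level} is the least $j\ge0$ with $\rho(\bs y_k)\le\rho_j$. There are
$O(\log(1/\varepsilon))$ levels. At level $0$ we have
$g(\bs y_k)>\varepsilon=\rho_0^{1-\theta}$. At level $j\ge1$, \eqref{eq:global} gives
$g(\bs y_k)\ge(\rho_j/2)^{1-\theta}/C_1$. So every productive iteration of level $j$
satisfies $\sigma_k\ge c\rho_j^{2-2\theta}$, with $c>0$ independent of the run and of
$\varepsilon$.

The intervals $[f(\bx_k),f(\bx_{k-1})]$ have disjoint interiors. Each interval of level
$j$ meets $[v-\rho_j,v+\rho_j]$ for some $v\in\Lambda$. Hence the number of productive
iterations of level $j$ is at most
\[
|\Lambda|\bigl(2+2c^{-1}\rho_j^{-(1-2\theta)}\bigr).
\]
The sum over all levels is $O(\log(1/\varepsilon))$ if $\theta=1/2$, and
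$O(\rho_0^{-(1-2\theta)})$ if $\theta<1/2$. By Lemma~\ref{lem:count}, $T$ is at most
$W-1$ plus four times this sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
Condition \eqref{U} is vacuous. A $\bV$-step with $\gV(\bx_{k-1})=0$ occurs only at a
stationary point. The sequence is then constant, and there is nothing to prove. So we
may assume that every $\bV$-step minimizes the stated function, which we denote by
$Q(\bx_{k-1};\cdot)$.

Comparing $\bV_k$ with $\bV_{k-1}$ gives $\sigma_k\ge s_k^2/(2t)$ in case (a). With the
descent lemma, it gives $\sigma_k\ge(1/t-M)s_k^2/2$ in case (b). This proves
\eqref{V1}. The gradient of $Q(\bx_{k-1};\cdot)$ at its minimizer $\bV_k$ has a
nonnegative inner product with every vector of $\cT_{\bV_k}\Omega$. It differs from
$\nabla_{\bV}f(\bx_k)$ by at most $s_k/t$ in case (a), and by at most $(M+1/t)s_k$ in
case (b). So $\gV(\bx_k)$ obeys the same bound, and \eqref{V2} follows.
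Theorem~\ref{thm:main} therefore applies.

It remains to show that $\gV(\bx^*)=0$. If there are infinitely many $\bV$-steps, pass
to the limit in $Q(\bx_{k-1};\bV_k)\le Q(\bx_{k-1};\bV)$. This shows that $\bV^*$
minimizes $Q(\bx^*;\cdot)$ over $\Omega$. The gradient of this function at $\bV^*$ is
$\nabla_{\bV}f(\bx^*)$, so $\gV(\bx^*)=0$. If there are finitely many $\bV$-steps, then
$\bV_k=\bV^*$ for large $k$. The function $\gV(\cdot,\bV^*)$ is continuous, and
$\liminf_kg(\bx_k)=0$ gives the same conclusion.
\end{proof}

\section{Proofs of the Semi-NNICA corollaries}\label{app:ica}

\begin{lemma}[Reduction to faces]\label{lem:faces}
Let $\Omega$ be a linear subspace, so that $\cX$ is a polyhedron, and let $f$ be of
class $C^1$. Write $f_{\cF}$ for the restriction of $f$ to the affine hull of a face
$\cF$. Suppose that, for every face $\cF$ containing $\bx^*$, we have
$|f_{\cF}-f(\bx^*)|^{1-\theta}\le C\|\nabla f_{\cF}\|$ near $\bx^*$. Then
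\eqref{eq:loj} holds at $\bx^*$ with this $\theta$.
\end{lemma}

\begin{proof}
There are finitely many faces, and they are closed. So every $\bx\in\cX$ near $\bx^*$
lies in the relative interior of a face $\cF$ that contains $\bx^*$. The direction
space of $\cF$ lies in $\cT_{\bx}\cX$, and \eqref{eq:slope} gives
$\|\nabla f_{\cF}(\bx)\|\le g(\bx)$.
\end{proof}

D'Acunto and Kurdyka \cite{DK} proved that a real polynomial $q$ of degree $d\ge2$ in
$N$ variables, with $q(0)=0$ and $\nabla q(0)=0$, satisfies
$|q|^{1-1/R}\le C\|\nabla q\|$ near $0$, where $R=d(3d-3)^{N-1}$. The inequality is
trivial at noncritical points and for constant polynomials, and $R$ increases with $d$
and $N$. By Lemma~\ref{lem:faces}, if $\Omega$ is a subspace and $f$ is a polynomial of
degree at most $d$, then
\begin{equation}\label{eq:DK}
\theta=\bigl(d(3d-3)^{\dim\cX-1}\bigr)^{-1}
\end{equation}
is an exponent at every point of $\cX$.

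\begin{proof}[Proof of Corollary~\ref{cor:direct}]
Condition \eqref{U} is vacuous under (R2). The function $f_{\mathrm{dir}}(\bA,\cdot)$
is $2\lambda$-strongly convex. Exact minimization therefore gives \eqref{V0},
$\sigma_k\ge\lambda s_k^2$ and $\gV(\bx_k)=0$, so \eqref{V1} and \eqref{V2} hold with
$\eta=\lambda$. Since $f_{\mathrm{dir}}\ge\lambda\sum_\ell\|\bD^{(\ell)}\|^2$, all
sublevel sets are compact. The set $\Omega$ is convex. Thus Theorems~\ref{thm:main}
and~\ref{thm:complexity} apply, and the limit is stationary. The stated exponent is
\eqref{eq:DK} with $d=6$ and $\dim\cX=m(n-1+L)$.

For the last assertion, put $\Phi(\bA,\bD)=(\bA\bD^{(\ell)}\bA^\T)_{\ell=1}^L$ and fix a
face $\cF$. The identifiable points form an open subset of $\aff\cF$. We claim that the
restriction of $\Phi$ to this subset is an immersion. A direction $(\bH,\bs E)$ in the
kernel of its derivative has diagonal $\bs E^{(\ell)}$ and satisfies
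\[
\bs 1^\T\bH=0,\qquad
\bH\bD^{(\ell)}\bA^\T+\bA\bD^{(\ell)}\bH^\T+\bA\bs E^{(\ell)}\bA^\T=0
\quad\text{for all }\ell,
\]
where $\bs 1$ is the vector of ones. Let $\bs\Pi$ be the orthogonal projector onto
$\ker\bA^\T$. Multiplying on the left by $\bs\Pi$ and using the rank of $\bA$, we get
$\bs\Pi\bH\bD^{(\ell)}=0$ for all $\ell$. As no $\bs d_p$ vanishes, $\bs\Pi\bH=0$. So
$\bH=\bA\bs Y$ for some $m\times m$ matrix $\bs Y$, and
$\bs Y\bD^{(\ell)}+\bD^{(\ell)}\bs Y^\T+\bs E^{(\ell)}=0$. The off-diagonal entries give
$Y_{p,q}\bs d_q+Y_{q,p}\bs d_p=0$, so $\bs Y$ is diagonal. Now
$\bs 1^\T\bs Y=\bs 1^\T\bA\bs Y=0$ gives $\bs Y=0$, and then $\bs E=0$. This proves the
claim.

Regard $\nabla f_{\cF}(\bx)$ as a function of the identifiable point $\bx\in\aff\cF$ and
of the symmetric data. Its derivative with respect to the data is $-2$ times the
adjoint of the derivative of $\Phi|_{\aff\cF}$, so it is surjective. By the parametric
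transversality theorem, for almost all data every identifiable critical point of
$f_{\cF}$ has a nonsingular Hessian. There are finitely many faces, so almost all data
have this property for every $\cF$ at once. The gradient inequality holds with
$\theta=1/2$ at a nondegenerate critical point and at a noncritical point. By
Lemma~\ref{lem:faces}, $1/2$ is an exponent at every identifiable point of $\cX$.
Theorem~\ref{thm:main}(ii) then gives linear convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indirect}]
Each off-diagonal entry of $\bA^\T(\bC^{(\ell)})^{-1}\bA$ is an affine function of any
single column of $\bA$. Hence every $h_k$ is convex, no step climbs, and \eqref{U} is
vacuous. Since $\Omega=\{0\}$, conditions \eqref{V0}--\eqref{V2} are trivial and $\cX$
is compact and convex. Both theorems apply, and the limit is stationary. The stated
exponent is \eqref{eq:DK} with $d=4$ and $\dim\cX=n(n-1)$.
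\end{proof}

\end{document}
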